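# On Well-Behaved Adversarial Losses: A Short Proof of the Necessary and Sufficient Conditions via Two-Valued Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial loss is well-behaved if, against an optimal discriminator, it is minimized exactly when the model distribution equals the data distribution. Dong & Yang (2019) gave necessary conditions and sufficient conditions for this in five theorems, ending with a derivative test on the output activation functions. In this paper, we ask two questions: 1) Can these conditions be proved without solving the discriminator's problem? 2) Is the necessary condition also sufficient? We answer both affirmatively with one formula, the value of a discriminator that takes only two values. Differentiating the formula proves the derivative test and removes one of its hypotheses. Averaging it with the value of a constant discriminator shows that the necessary condition is sufficient. We recover all five theorems for arbitrary probability measures, using no densities, no exchange of a supremum with an integral and no theory of $f$-divergences.

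## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) fits a model distribution to data by minimizing a loss that a discriminator tries to maximize. The loss is specified by two output activation functions, one for real samples and one for generated samples. Dong & Yang (2019) studied which pairs of functions make the data distribution the unique minimizer. They maximize over the discriminator's output at each point of the data space and then integrate the result. Their sufficient conditions are more restrictive than their necessary ones. This leaves two questions.

**Question 1.** *Can the conditions for a well-behaved adversarial loss be proved without solving the discriminator's problem?*

**Question 2.** *Is the necessary condition for a well-behaved adversarial loss also sufficient?*

For Question 1, we note that the loss is a supremum, so one good discriminator is enough to bound it from below. Two different distributions disagree on some event. We take the best constant discriminator and change its value on that event. Under the derivative test of Dong & Yang, the objective then changes at a nonzero rate, so it can be increased. This is the whole proof of the test (Theorem 3), and it does not depend on the other conditions.

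For Question 2, we average a two-valued discriminator's objective with that of a constant one. With the right weight, the average is exactly the expression whose supremum appears in the necessary condition. That condition is therefore sufficient (Theorem 2).

## 2 Related Work

One line of work computes the optimal value of the discriminator's problem. Dong & Yang (2019) write it as an integral of a function of the density ratio. The same calculation identifies optimal classification risks with $f$-divergences (Nguyen et al., 2009; Reid & Williamson, 2011), and Balsubramani (2017) and Le et al. (2017) applied it to GANs. Uniqueness of the minimizer then comes from the equality case for $f$-divergences, which involves strict convexity at 1 (Liese & Vajda, 2006). Theorem 2 could also be derived from this theory. Our contribution is a proof that does without it.

A second line of work argues locally. The closest to ours is Jolicoeur-Martineau (2019), who proved that relativistic objectives built from a single concave function are divergences by testing them on constant and two-valued discriminators. We take this choice of discriminators from her work. Liu et al. (2017, Theorems 4 and 5) used a first-order condition to obtain moment matching for parametric discriminator families. Nonzero derivatives play a similar role in classification calibration (Bartlett et al., 2006) and, pointwise, in the proof of Dong & Yang. Zhou et al. (2019) assumed opposite derivatives at a point, without equal values there, for monotone and individually concave activation functions with a Lipschitz penalty.

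Our averaging step also has a precedent. It amounts to randomizing a pair of Bernoulli distributions into a pair with parameters $\gamma$ and $1-\gamma$. This symmetrization appears in work on total variation by Kontorovich (2024, Lemma 3), who credits it to Steinke. None of the results in this section is assumed in our proofs.

## 3 Background

### 3.1 Generalized formulation of adversarial losses

Let $\mathcal X$ be a measurable space with at least one event other than $\emptyset$ and $\mathcal X$. The data distribution $P_d$ and the model distribution $P_g$ range over all probability measures on $\mathcal X$. For output activation functions $f,g:\mathbb R\to\mathbb R$, put

$$
V(D)=\mathbb E_{x\sim P_d}[f(D(x))]+\mathbb E_{x\sim P_g}[g(D(x))],\qquad L_G=\sup_D V(D).
$$

The supremum is over the measurable $D:\mathcal X\to\mathbb R$ for which $V(D)$ is defined in $[-\infty,\infty]$. We write suprema where Dong & Yang write maxima, and we allow the value $+\infty$.

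### 3.2 Desirable properties

**Property 1 (Weak property).** *For all $P_d$ and $P_g$, we have $L_G\ge L_G|_{P_g=P_d}$.*

**Property 2 (Strong property).** *For all $P_d$ and all $P_g\ne P_d$, we have $L_G> L_G|_{P_g=P_d}$.*

### 3.3 The $\Psi$ and $\psi$ functions and the known conditions

For $\gamma\in[0,1]$ and $y\in\mathbb R$, define

$$
\Psi(\gamma,y)=\gamma f(y)+(1-\gamma)g(y),\qquad \psi(\gamma)=\sup_y\Psi(\gamma,y)\in(-\infty,\infty].
$$

Theorems 1–5 of Dong & Yang (2019) are the following statements.

- **(DY1)** Property 1 implies $\psi(\gamma)+\psi(1-\gamma)\ge2\psi(\frac12)$ for all $\gamma$.
- **(DY2)** Property 2 implies $\psi(\gamma)+\psi(1-\gamma)>2\psi(\frac12)$ for all $\gamma\ne\frac12$.
- **(DY3)** Property 1 holds if $\frac12$ minimizes $\psi$.
- **(DY4)** Property 2 holds if $\frac12$ is the unique minimizer of $\psi$.
- **(DY5)** Property 2 holds if $f''+g''\le0$ and some $y^*$ satisfies $f(y^*)=g(y^*)$ and $f'(y^*)=-g'(y^*)\ne0$.

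## 4 Theoretical Results

In this section, we compute $V$ on the two kinds of discriminator that we need and then state the theorems. The proofs are in Appendix A.

### 4.1 Constant and two-valued discriminators

Let $M=\sup_y\big(f(y)+g(y)\big)=2\psi(\frac12)$. The constant discriminator $b$ has value $f(b)+g(b)$, whatever the distributions are. If $P_g=P_d$, every discriminator satisfies $V(D)=\mathbb E_{P_d}[(f+g)(D)]\le M$. Hence

$$
L_G\ge M,\quad\text{with equality when }P_g=P_d. \tag{1}
$$

Property 2 thus says that $L_G>M$ whenever $P_g\neq P_d$.

Next, take an event $A$ and write $p=P_d(A)$ and $q=P_g(A)$. The discriminator $D_{a,b}$ that equals $a$ on $A$ and $b$ elsewhere has value

$$
V(D_{a,b})=f(b)+g(b)+p\,\big(f(a)-f(b)\big)+q\,\big(g(a)-g(b)\big). \tag{2}
$$

By definition, $P_g\ne P_d$ means that $p\ne q$ for some event $A$.

### 4.2 Necessary and sufficient conditions

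The first theorem contains (DY1) and (DY3), and shows that neither needs its hypothesis.

**Theorem 1 (The weak property always holds).** *For any $f$ and $g$, Property 1 holds and $\psi(\gamma)+\psi(1-\gamma)\ge2\psi(\frac12)$ for all $\gamma\in[0,1]$.*

The second contains (DY2) and (DY4), and answers Question 2.

**Theorem 2 (Exact condition for the strong property).** *Property 2 holds if and only if*

$$
\psi(\gamma)+\psi(1-\gamma)>2\psi(\tfrac12)\quad\text{for all }\gamma\in[0,1]\setminus\{\tfrac12\}. \tag{3}
$$

*In particular, it holds if $\frac12$ is the unique minimizer of $\psi$.*

The third is the derivative test.

**Theorem 3 (Derivative test for the strong property).** *Suppose that $f'(y^*)=-g'(y^*)\ne0$ at some point $y^*$. If $f+g$ is concave, or more generally if $y^*$ maximizes $f+g$, then Property 2 holds.*

Since $f''+g''\le0$ makes $f+g$ concave, Theorem 3 contains (DY5). It does not require $f(y^*)=g(y^*)$, and it needs differentiability only at $y^*$.

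### 4.3 Comparing the proofs

The original proof of (DY5) has four stages:

1. Express $L_G$ through densities and exchange the supremum with the integral.
2. Turn a pointwise strict inequality for $\psi$ into a strict inequality between integrals, which gives (DY4).
3. Use $f(y^*)=g(y^*)$ to show that $\Psi(\gamma,y^*)$ does not depend on $\gamma$.
4. Use the derivatives of $\Psi$ in $y$ to show that $\frac12$ is the unique minimizer of $\psi$.

For general distributions, the first stage needs the Radon–Nikodym theorem and a measurable choice of near-maximizers, and the second needs a set of positive measure. The route through $f$-divergences shares the first stage and then uses the equality case of Jensen's inequality. Our proof omits the first three stages and differentiates (2) once.

Jolicoeur-Martineau (2019) does not treat general pairs $(f,g)$. In her setting, she selects the event by comparing densities and finds a good second value through estimates for concave functions. In our proof, any event with $p\ne q$ works and no estimate is needed. Neither $f$ nor $g$ has to be concave, which matters because (DY5) assumes concavity only of their sum.

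Our lower bounds use only two-valued discriminators, and our upper bounds hold for every discriminator. Theorems 1–3 therefore remain true for any class of discriminators that contains all the $D_{a,b}$, even though the integral formula of the first stage need not hold for such a class.

### 4.4 Checking adversarial losses

The theorems also settle some losses that appear in Dong & Yang (2019) but fall outside (DY4) and (DY5).

- **The asymmetric loss** has $f(y)=-|y|$ and $g(y)=-y$. Here $\psi=0$ on $[\frac12,1]$, so (DY4) does not apply. Nor does (DY5): the functions agree only for $y\ge0$, their derivatives are equal for $y>0$, and $f$ is not differentiable at $0$. Theorem 3 applies with $y^*=-1$, which confirms that the loss is well-behaved.
- **The Kullback–Leibler loss** has $f(y)=y$ and $g(y)=-e^{y-1}$. Theorem 3 applies with $y^*=1$.
- **The $\omega$-weighted classic loss** has $f(y)=-\omega\log(1+e^{-y})$ and $g(y)=-\log(1+e^{y})$, where $\omega>0$. Theorem 3 applies with $y^*=\log\omega$.
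- **The $\omega$-weighted hinge loss** has $f(y)=\omega\min(0,y-1)$ and $g(y)=\min(0,-1-y)$, where $\omega>0$. The maximum of $\Psi(\gamma,\cdot)$ is attained at $1$ or $-1$, so $\psi(\gamma)=-2\min(\omega\gamma,1-\gamma)$. For $\omega\ne1$, this is affine near $\frac12$, so Property 2 fails by Theorem 2.

### 4.5 Limitations of the theoretical results

Like the original theorems, ours concern the minimax loss with exact expectations and an optimal discriminator. They do not address training dynamics or nonsaturating generator losses. Two-valued discriminators are usually discontinuous, so the proofs as written do not cover Lipschitz constraints or gradient penalties.

## 5 Conclusion

We proved the five conditions of Dong & Yang (2019) from the values of constant and two-valued discriminators. One differentiation gives their derivative test under weaker hypotheses. One weighted average shows that their necessary condition for the strong property is also sufficient.

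## A Proofs of Theorems

The three proofs are independent of one another and rely only on (1) and (2).

**Theorem 1 (The weak property always holds).** *For any $f$ and $g$, Property 1 holds and $\psi(\gamma)+\psi(1-\gamma)\ge2\psi(\frac12)$ for all $\gamma\in[0,1]$.*

*Proof.* Property 1 follows from (1). For the inequality, take the supremum over $y$ in

$$
\psi(\gamma)+\psi(1-\gamma)\ge\Psi(\gamma,y)+\Psi(1-\gamma,y)=f(y)+g(y). \qquad\blacksquare
$$

**Theorem 2 (Exact condition for the strong property).** *Property 2 holds if and only if (3) holds. In particular, it holds if $\frac12$ is the unique minimizer of $\psi$.*

*Proof.* For necessity, we use the two-point example of Dong & Yang. Fix $\gamma\ne\frac12$ and points $s,t$ that are separated by an event. The distributions $P_d=\gamma\delta_s+(1-\gamma)\delta_t$ and $P_g=(1-\gamma)\delta_s+\gamma\delta_t$ are different, and every $D$ satisfies

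$$
V(D)=\Psi(\gamma,D(s))+\Psi(1-\gamma,D(t))\le\psi(\gamma)+\psi(1-\gamma).
$$

Property 2 and (1) now give $2\psi(\frac12)=M<L_G\le\psi(\gamma)+\psi(1-\gamma)$.

For sufficiency, let $P_g\ne P_d$ and choose $A$ with $p\ne q$. Replacing $A$ by its complement if necessary, assume $p+q\ge1$. Put $\lambda=1/(p+q)\in(0,1]$ and $\gamma=\lambda p$. Then $\lambda q=1-\gamma$ and $\gamma\ne\frac12$. For all $a,b\in\mathbb R$, formula (2) gives

$$
\begin{aligned}
L_G&\ge\lambda V(D_{a,b})+(1-\lambda)V(D_{b,b})\\
&=f(b)+g(b)+\gamma\big(f(a)-f(b)\big)+(1-\gamma)\big(g(a)-g(b)\big)\\
&=\Psi(\gamma,a)+\Psi(1-\gamma,b).
\end{aligned}
$$

Taking suprema over $a$ and $b$ and applying (3), we obtain $L_G\ge\psi(\gamma)+\psi(1-\gamma)>M$. By (1), Property 2 holds.

Finally, if $\frac12$ is the unique minimizer of $\psi$, then both terms on the left of (3) exceed $\psi(\frac12)$, so (3) holds. $\blacksquare$

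**Theorem 3 (Derivative test for the strong property).** *Suppose that $f'(y^*)=-g'(y^*)\ne0$ at some point $y^*$. If $f+g$ is concave, or more generally if $y^*$ maximizes $f+g$, then Property 2 holds.*

*Proof.* A concave function is maximal wherever its derivative vanishes, so in either case $f(y^*)+g(y^*)=M$. Let $P_g\ne P_d$ and choose $A$ with $p\ne q$. By (2), at $a=y^*$ the function $a\mapsto V(D_{a,y^*})$ has value $M$ and derivative

$$
p\,f'(y^*)+q\,g'(y^*)=(p-q)\,f'(y^*)\ne0.
$$

It therefore exceeds $M$ for some $a$. Hence $L_G>M$, and Property 2 holds by (1). $\blacksquare$
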